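\documentclass[oneside,english]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Polyhedral problems and rough coefficients]{Stability and Instability of a Regularized Newton Method with two Potentials: Polyhedral Problems and Rough Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the dynamic $v\in\partial\varphi(x)$, $\lambda(t)\dot x+\dot v+v+\nabla\psi(x)=0$ on a bounded time interval, for convex potentials on $\R^n$ whose sum is bounded below, with $\lambda$ between two positive constants. The known stability constant is exponential in the total variation of $\lambda$. We show that the need for this factor depends on how the objective is split. If $\varphi$ is polyhedral and $\psi$ is real analytic, every measurable $\lambda$ gives a unique solution, and a Lipschitz estimate holds without any variation term. Three examples mark the limits of this improvement. For $n\ge2$, the only convex $C^3$ functions that can be added to every polyhedral $\varphi$ without losing it are, up to affine terms, the multiples of $\|x\|^2$. For any other one, a suitable linear constraint and linear term make the exponential factor necessary, and destroy uniqueness for a coefficient which is H\"older continuous of every exponent less than one. The same failures occur with a polyhedral $\varphi$ and a $C^\infty$ potential $\psi$. Finally, the constant can be doubly exponential in the size of a linear program.
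\end{abstract}

\maketitle

\section{Introduction}

In all that follows $H=\R^n$ is a Euclidean space, and the numbers $T>0$ and $0<c_0<c_1$ are fixed. The data are subject to these conditions:

\smallskip
$\bullet$ $\varphi:H\to\R\cup\{+\infty\}$ is a closed proper convex function;

$\bullet$ $\psi:H\to\R$ is convex and of class $C^2$, and $\inf_H(\varphi+\psi)>-\infty$;

$\bullet$ $\lambda$ belongs to the set $\Lambda$ of measurable functions from $[0,T]$ to $[c_0,c_1]$.
\smallskip

\noindent The regularized Newton dynamic for the minimization of $\varphi+\psi$ is
\begin{equation}\label{basic}
v(t)\in\partial\varphi(x(t)),\qquad \lambda(t)\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0 .
\end{equation}
A solution is an absolutely continuous pair $(x,v)$ which satisfies the inclusion everywhere and the equation almost everywhere. Its Cauchy data are $(x(0),v(0))$. For two solutions $(x,v)$ and $(y,w)$ we always write
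\[
\theta(t)=\|x(t)-y(t)\|+\|v(t)-w(t)\| .
\]

The dynamic is due to Attouch and Svaiter \cite{AS} for one operator, and to Abbas, Attouch and Svaiter \cite{AAS} for two potentials. These papers give existence and uniqueness for absolutely continuous $\lambda$. Extending the work of Attouch, Redont and Svaiter \cite{ARS}, Abbas \cite[Theorem 3.1]{Ab} proved that solutions with bounded Cauchy data and absolutely continuous coefficients $\lambda,\eta\in\Lambda$ satisfy
\begin{equation}\label{known}
\|\theta\|_\infty\le C\exp\Big(\frac{\TV(\lambda)+\TV(\eta)}{2c_0}\Big)\big(\theta(0)+\|\lambda-\eta\|_{L^1}\big),
\end{equation}
where $\TV$ is the total variation. Well-posedness for coefficients of bounded variation follows \cite[Theorem 4.3]{Ab}. We know of no published improvement of this condition on $\lambda$. The extensions to cocoercive operators \cite{AA} and to nonconvex $\psi$ \cite{BC} are carried out with a constant coefficient. The recent lower bounds for mirror descent in \cite{VSSK} concern growth with the horizon, for a fixed regularizer.

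We ask whether the variation of $\lambda$ matters for the usual structured problems, in which the nonsmooth term is polyhedral. The answer depends on which terms are placed in the implicit potential $\varphi$. Take $c_0<1<c_1$ and the planar quadratic program
\[
(\mathcal P)\qquad \min\big\{x_1^2+x_1x_2+x_2^2-3x_1-x_2:\ x_2\le0\big\}.
\]
If $\varphi$ is the indicator function of the constraint and $\psi$ is the objective, then \eqref{known} holds without the exponential factor, for all measurable coefficients. If the objective is moved into $\varphi$, a factor exponential in the variation is unavoidable, and uniqueness fails for a coefficient which is H\"older continuous of every exponent less than one.

The positive statement rests on a bound, uniform in $\lambda\in\Lambda$, for the number of switchings of a trajectory. Bounds of this kind are known for autonomous piecewise analytic and piecewise affine systems, see Sussmann \cite{Su2} and Shen \cite{Sh}. Here the vector field which governs $x+v$ is discontinuous in the state and only measurable in time. We overcome this by a decay estimate in which $x$ and $v$ are rescaled by two different clocks. We combine it with two known ideas: the triangular systems of Lie derivatives used by Sussmann \cite{Su1}, and the principle of Khovanskii and Yakovenko \cite{KY} that a curve cannot turn much more than its velocity.

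The plan is the following. Section 2 contains the switching bound. In Theorem \ref{stab} we remove the variation from \eqref{known} when $\varphi$ is polyhedral and $\psi$ is real analytic. Theorem \ref{lp} gives a doubly exponential lower bound for the resulting constant. In Theorem \ref{dich} we determine, for $n\ge2$, exactly which convex $C^3$ terms may be added to every polyhedral $\varphi$. Theorem \ref{smooth} shows that analyticity cannot be weakened to $C^\infty$ regularity.

\section{A priori estimates}

The energy estimates of \cite[Section 2]{Ab} do not use any regularity of $\lambda$. We need only the following consequence.

\begin{proposition}\label{bounds}
The solutions of \eqref{basic} with $\lambda\in\Lambda$ and Cauchy data in a given bounded set are uniformly bounded and uniformly Lipschitz continuous.
\end{proposition}

\begin{proof}
Monotonicity gives $\inner{\dot x}{\dot v}\ge0$ a.e., hence
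$\lambda^2\|\dot x\|^2+\|\dot v\|^2\le\|v+\nabla\psi(x)\|^2$.
By the chain rule, $c_0\|\dot x\|^2+\frac{d}{dt}(\varphi+\psi)(x)\le0$. The subgradient inequality bounds $\varphi(x(0))$ from above, so $x$ is uniformly bounded. The first inequality and Gronwall's lemma then bound $v$, $\dot x$ and $\dot v$.
\end{proof}

In the rest of this section, curves are absolutely continuous, take values in a Euclidean space, and are defined on compact subintervals of $[0,T]$. In a family of curves, the interval and the coefficient $\lambda\in\Lambda$ may vary from one member to another. The constants, including those in $O(\cdot)$, may not.

Let $K$ be a closed convex cone, with polar $K^\circ$ and normal cone mapping $N_K$. Recall that $v\in N_K(x)$ means $x\in K$, $v\in K^\circ$ and $\inner xv=0$. We call $(x(\cdot),v(\cdot))$ a \emph{conic pair} if $v(t)\in N_K(x(t))$ for all $t$, for some such $K$. The function $\inner{x(s)}{v(t)}$ is then nonpositive and vanishes for $s=t$. Thus, almost everywhere,
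\begin{equation}\label{orth}
\inner xv=\inner{\dot x}{v}=\inner{x}{\dot v}=0\le\inner{\dot x}{\dot v}.
\end{equation}
In particular, with $z=x+v$ and $\kappa=\max(c_1,1/c_0)>1$, we have $\|\dot z\|\le\kappa\|\lambda\dot x+\dot v\|$.

For a unit vector $e$ and $0<\rho<1$, put
\[
\Gamma(e,\rho)=\{su:\ s\ge0,\ \|u-e\|\le\rho\}.
\]
A conic pair is \emph{$\rho$-straight} on an interval if there is a unit vector $e$ such that, at each time $t$ of the interval, $\alpha x(t)+\beta v(t)\in\Gamma(e,\rho)$ for some $\alpha,\beta>0$, which may depend on $t$. A family of conic pairs is \emph{tame} if, for every $\rho$, there is $N$ such that the domain of each member can be cut into at most $N$ intervals on which it is $\rho$-straight. These terms apply to a single curve $x$ by viewing it as the conic pair $(x,0)$.

Note that a family with $\|\dot z\|\le C\|z\|$ is tame. Indeed, either $z\equiv0$, or $z$ never vanishes and $z/\|z\|$ is $C$-Lipschitz continuous.

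\begin{lemma}\label{clocks}
For each $\rho$ there are $\varepsilon>0$ and $N$, depending only on $\rho$ and $\kappa$, with the following property. If a conic pair satisfies $\lambda\dot x+\dot v\in\Gamma(e,\varepsilon)$ a.e.\ for some $\lambda\in\Lambda$ and some unit vector $e$, then its domain can be cut into at most $N$ intervals on which it is $\rho$-straight.
\end{lemma}

\begin{proof}
Put $F=\lambda\dot x+\dot v$, and let $t_0$ minimize $\|z\|$. Reversing time replaces $e$ by $-e$, so it is enough to treat $t\ge t_0$. For $r>0$ with $r\ge\|z(t_0)\|$, define
\[
\tau_1=r+\int_{t_0}^t\frac{\|F\|}{\lambda},\qquad \tau_2=r+\int_{t_0}^t\|F\|,\qquad Z=\frac{x}{\tau_1}+\frac{v}{\tau_2}.
\]
Where $F=0$, all these functions have zero derivative, by \eqref{orth}. Where $F\ne0$, set
\[
\hat F=\frac{F}{\|F\|},\qquad \xi_1=\frac{\lambda\dot x}{\|F\|}-\frac{x}{\tau_1},\qquad \xi_2=\frac{\dot v}{\|F\|}-\frac{v}{\tau_2}.
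\]
Then
\[
\xi_1+\xi_2=\hat F-Z,\qquad \dot Z=\frac{\dot\tau_1}{\tau_1}\xi_1+\frac{\dot\tau_2}{\tau_2}\xi_2,\qquad\inner{\xi_1}{\xi_2}\ge0,
\]
the last relation by \eqref{orth}. Write $\gamma=\kappa^2$, $\omega=\dot\tau_2/\tau_2$ and $D=\|\hat F-Z\|$. Since $\omega/\gamma\le\dot\tau_1/\tau_1\le\gamma\omega$, we obtain
\[
\inner{\dot Z}{\hat F-Z}\ge\omega D^2/\gamma,\qquad\|\dot Z\|\le\gamma\omega D .
\]
Moreover $\|\hat F-e\|\le2\varepsilon$, so that $D^2\ge\frac12\|Z-e\|^2-4\varepsilon^2$. Hence
\[
\frac{d}{dt}\|Z-e\|^2\le\omega\Big(-\frac{2D^2}{\gamma}+4\gamma\varepsilon D\Big)
\le\omega\Big(-\frac{D^2}{\gamma}+4\gamma^3\varepsilon^2\Big)
\le\omega\Big(-\frac{\|Z-e\|^2}{2\gamma}+8\gamma^3\varepsilon^2\Big).
\]
As $\|Z(t_0)-e\|\le2$, integration gives
\[
\|Z-e\|^2\le4(r/\tau_2)^{1/(2\gamma)}+16\gamma^4\varepsilon^2 .
\]
Take $\varepsilon=\rho/(8\gamma^2)$. There is then $M=M(\rho,\kappa)$ such that $\|Z-e\|\le\rho$ whenever $\tau_2\ge Mr$.

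Suppose $z(t_0)=0$. At a time $t$ where $z(t)\neq0$ we have $\int_{t_0}^t\|F\|>0$, so $\tau_2(t)\ge Mr$ for small $r$. The pair is therefore $\rho$-straight for $t\ge t_0$.

Otherwise take $r=\|z(t_0)\|$. The pair is $\rho$-straight on the interval where $\tau_2\ge Mr$. On the remaining interval, $z/\|z\|$ has length at most $\frac\kappa r\int\|F\|\le\kappa M$. We cut it into arcs of length at most $\rho$.
\end{proof}

\begin{lemma}\label{descent}
Consider a family of conic pairs, each accompanied by a curve $h$ such that $\|\lambda\dot x+\dot v-h\|\le C\|z\|$ a.e., where $z=x+v$. If the family of curves $(z,h)$ is tame, so is the family of pairs $(x,v)$.
\end{lemma}

\begin{proof}
Fix $\rho$, let $\varepsilon$ be given by Lemma \ref{clocks}, and put $\delta=\varepsilon/(3C+3)$. After a bounded number of cuts, there is a unit vector $(e_1,e_2)$ such that at each time
$\|(z,h)-s(e_1,e_2)\|\le\delta s$ for some $s\ge0$.

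If $\|e_1\|\ge2\delta$, then $\|z\|\ge\delta s$ and $\|h\|\le2s$. Hence $\|\dot z\|\le\kappa(C+2/\delta)\|z\|$, and a bounded number of further cuts suffices.

If $\|e_1\|<2\delta$, then $\|z\|\le3\delta s$ and $1-\|e_2\|\le2\delta$. With $e=e_2/\|e_2\|$ we get $\|\lambda\dot x+\dot v-se\|\le(3C+3)\delta s=\varepsilon s$, and Lemma \ref{clocks} applies.
\end{proof}

\begin{lemma}\label{chain}
Let $X,h:H\to H$ be real analytic. Consider a family of curves $(x,z)$ in $H\times H$ such that
\[
\|x\|\le R,\qquad\|\lambda\dot x-X(x)\|\le C\|z\|,\qquad\|\dot z\|\le C\big(\|z\|+\|h(x)\|\big).
\]
Then the family of curves $(z,h(x))$ is tame.
\end{lemma}

\begin{proof}
Put $h_1=h$ and $h_{j+1}=Dh_j\,X$. The ring of analytic germs at a point is Noetherian. Hence each point has a neighborhood on which $h_{N+1}=\sum_{j\le N}A_jh_j$, for some $N$ and some analytic matrices $A_j$. Differentiation along $X$ gives such an identity for every larger $N$. By compactness there is one $N$ such that
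\[
\|h_{N+1}\|\le C'\big(\|h_1\|+\dots+\|h_N\|\big)\quad\text{on the ball of radius }R .
\]
Let $Y_j=(z,h_1(x),\dots,h_j(x))$. We have $\lambda\frac{d}{dt}h_j(x)=h_{j+1}(x)+O(\|z\|)$, and so
\[
\lambda\dot Y_j=\big(0,\dots,0,h_{j+1}(x)\big)+O(\|Y_j\|),\qquad1\le j\le N .
\]
In particular $\dot Y_N=O(\|Y_N\|)$, and the curves $Y_N$ form a tame family. By Lemma \ref{descent}, applied to the pairs $(Y_j,0)$, tameness passes from $Y_{j+1}$ to $Y_j$. It therefore holds for $Y_1$.
\end{proof}

Next we recall the reduction lemma of polyhedral analysis; see \cite[Lemma 2E.4]{DR} for indicator functions.

\begin{lemma}\label{reduction}
Let $\varphi$ be polyhedral and $\bar v\in\partial\varphi(\bar x)$. Then $K=\{u:\varphi'(\bar x;u)=\inner{\bar v}{u}\}$ is a polyhedral cone, and for $(x,v)$ near $(0,0)$,
\[
\bar v+v\in\partial\varphi(\bar x+x)\iff v\in N_K(x).
\]
\end{lemma}

\begin{proof}
Near $0$, the function $\varphi(\bar x+\cdot)-\varphi(\bar x)-\inner{\bar v}{\cdot}$ equals the support function of the polyhedron $S=\partial\varphi(\bar x)-\bar v$. The left side thus means $x\in N_S(v)$. Near $0$, the set $S$ coincides with the cone it generates, which is $K^\circ$. Finally, $x\in N_{K^\circ}(v)$ is equivalent to $v\in N_K(x)$.
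\end{proof}

We can now bound the number of switchings.

\begin{proposition}\label{switch}
Let $\varphi$ be polyhedral, $\psi$ real analytic, and $R>0$. There are an integer $N$ and a finite set $\mathcal A$ of analytic vector fields on $H$ with the following property. For every $\lambda\in\Lambda$ and every solution of \eqref{basic} with Cauchy data of norm at most $R$, one can cut $[0,T]$ into at most $N$ intervals, on each of which $\lambda\dot x=A(x)$ a.e.\ for some $A\in\mathcal A$.
\end{proposition}

\begin{proof}
By Proposition \ref{bounds}, the solutions move with bounded speed in a compact part of the graph of $\partial\varphi$. Cover this part by finitely many neighborhoods given by Lemma \ref{reduction}. After a bounded number of cuts and a translation, we are left with uniformly bounded solutions of finitely many systems of the form
\begin{equation}\label{cone}
v\in N_K(x),\qquad\lambda\dot x+\dot v+v=f(x),
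\end{equation}
where $K$ is a polyhedral cone and $f$ is analytic. Put
\[
L=K\cap(-K),\qquad E=E(K)=(L+K^\perp)^\perp .
\]
We prove the assertion for uniformly bounded solutions of \eqref{cone} by induction on $\dim E$. Denote by $P_L,P_E$ the orthogonal projections. If $E=\{0\}$, then $K=L$, so $x\in L$, $v\in L^\perp$ and $\lambda\dot x=P_Lf(x)$. Suppose now that $E\neq\{0\}$.

a) The graph of $N_K$ is invariant under translations by $L\times K^\perp$, and under $(x,v)\mapsto(\alpha x,\beta v)$ for $\alpha,\beta>0$. Put $x_L=P_Lx$, $x_E=P_Ex$, $v_E=P_Ev$ and $z=x_E+v_E$. Then $x=x_L+x_E$, $v-v_E\in K^\perp$, and $(x_E,v_E)$ is a conic pair in $E$. Since $\|z\|^2=\|x_E\|^2+\|v_E\|^2$, projecting \eqref{cone} gives
\[
\lambda\dot x_L=P_Lf(x_L)+O(\|z\|),\qquad\lambda\dot x_E+\dot v_E=P_Ef(x_L)+O(\|z\|).
\]
By Lemma \ref{chain}, the curves $(z,P_Ef(x_L))$ form a tame family. By Lemma \ref{descent}, so do the pairs $(x_E,v_E)$.

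b) Let $e\in E$ be a unit vector, and let $e=e'+e''$, $e''\in N_K(e')$, be its Moreau decomposition. For the indicator function of $K$ at $(e',e'')$, the cone of Lemma \ref{reduction} is
\[
K_e=(K+\R e')\cap(e'')^\perp .
\]
It contains the subspace $L+\R e'$ and is orthogonal to $K^\perp+\R e''$. Hence $E(K_e)\subset E\cap e^\perp$, and the induction hypothesis applies to $K_e$.

The Moreau decomposition is continuous. Lemma \ref{reduction} and the invariances of the graph of $N_{K_e}$ therefore give $\rho_e\in\,]0,1[$ such that
\[
v\in N_K(x),\quad\alpha,\beta>0,\quad\alpha x_E+\beta v_E\in\Gamma(e,\rho_e)\quad\Longrightarrow\quad v\in N_{K_e}(x).
\]
This includes the case $x_E=v_E=0$, in which $(x,v)\in L\times K^\perp$.

c) Cover the unit sphere of $E$ by finitely many balls with centers $e$ and radii $\rho_e/2$, and let $\rho$ be the least of these radii. By a), a bounded number of cuts makes $(x_E,v_E)$ $\rho$-straight on each piece. By b), on each piece $(x,v)$ solves \eqref{cone} with one of the finitely many cones $K_e$ in place of $K$. This completes the induction.
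\end{proof}

\section{Stability results}

For $\lambda,\eta\in\Lambda$, put
\[
d(\lambda,\eta)=\max_{0\le t\le T}\Big|\int_0^t\Big(\frac1\lambda-\frac1\eta\Big)\Big|\ \le\ c_0^{-2}\|\lambda-\eta\|_{L^1}.
\]

\begin{theorem}\label{stab}
Let $\varphi$ be polyhedral and $\psi$ real analytic. For every $\lambda\in\Lambda$ and all Cauchy data in the graph of $\partial\varphi$, system \eqref{basic} has exactly one solution. For every $R>0$ there is $C=C(\varphi,\psi,c_0,c_1,T,R)$ such that two solutions with coefficients $\lambda,\eta\in\Lambda$ and Cauchy data of norm at most $R$ satisfy
\begin{equation}\label{free}
\|\theta\|_\infty\le C\big(\theta(0)+d(\lambda,\eta)\big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Estimate.} By Proposition \ref{switch}, we can cut $[0,T]$ into a bounded number of intervals on each of which $\lambda\dot x=A(x)$ and $\eta\dot y=B(y)$, with $A,B\in\mathcal A$. Put $k(t)=(A-B)(x(t))$. Apply Lemma \ref{chain} with $z=0$, $X=A$, $h=A-B$, and take $\rho=1/2$. After a bounded number of further cuts, on each piece $[t_0,t_1]$ we have
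\begin{equation}\label{angle}
\inner{k(s)}{k(s')}\ge\tfrac12\|k(s)\|\,\|k(s')\|\quad\text{for all }s,s'.
\end{equation}
On such a piece,
\[
\dot x-\dot y=\frac k\lambda+\Big(\frac1\lambda-\frac1\eta\Big)B(y)+O(\theta),\qquad\dot v-\dot w=-k+O(\theta),
\]
where the second relation comes from \eqref{basic}. The function $B(y(\cdot))$ is uniformly bounded and uniformly Lipschitz continuous. Integration by parts shows that the integral of $(1/\lambda-1/\eta)B(y)$ is $O(d(\lambda,\eta))$. Set
\[
\sigma(t)=\theta(t_0)+d(\lambda,\eta)+\int_{t_0}^t\theta,\qquad m(t)=\int_{t_0}^t\|k\| .
\]
Then
\[
x-y=\int_{t_0}^t\frac k\lambda+O(\sigma),\qquad v-w=-\int_{t_0}^tk+O(\sigma).
\]
By the monotonicity of $\partial\varphi$ and \eqref{angle},
\[
0\le\inner{x-y}{v-w}\le-\frac{m^2}{2c_1}+C\sigma m+C\sigma^2 .
\]
Hence $m=O(\sigma)$, and so $\theta=O(\sigma)$. Gronwall's lemma gives $\theta\le C(\theta(t_0)+d(\lambda,\eta))$ on $[t_0,t_1]$. Iterating over the pieces proves \eqref{free}, and with it uniqueness.

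\emph{Existence.} We approximate as in \cite{ARS,Ab}. Take smooth $\lambda_j\in\Lambda$ converging to $\lambda$ in $L^1$. The corresponding solutions exist by \cite{AAS} and converge uniformly by \eqref{free}. Their derivatives are bounded, hence converge weakly$^*$ in $L^\infty$. We may pass to the limit in the equation, and also in the inclusion, since $\partial\varphi$ has a closed graph.
\end{proof}

\begin{remark}
The theorem covers least squares and logistic losses with $\ell^1$ penalties or linear constraints. The distance $d$ is weaker than the $L^1$ distance. For instance, if $\lambda$ is periodic with period $\varepsilon$ and $\eta$ is its harmonic mean, the solutions with the same Cauchy data differ by $O(\varepsilon)$.
\end{remark}

The constant in \eqref{known} does not involve the dimension. The constant in \eqref{free} can be very large, even for linear programs.

\begin{theorem}\label{lp}
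Let $b=4+(c_1+2)/T$. For every integer $j\ge1$ there is a function $\varphi$ on $\R^{j+1}$, linear on a polytope defined by $3j$ inequalities and infinite outside it, with the following property. For a linear $\psi$ with $\|\nabla\psi\|=b$ and a Lipschitz continuous $\lambda\in\Lambda$, two solutions of \eqref{basic} with Cauchy data of norm at most $1$ satisfy
\[
\|\theta\|_\infty>\tfrac12\,(c_1/c_0)^{2^j}\,\theta(0)>0 .
\]
\end{theorem}

\begin{proof}
a) We begin in dimension one. Let $N=2^j$. Let $\varphi_0$ be the piecewise affine interpolant of $x^2$ at the points $i/N$ of $[0,1]$, extended by $+\infty$, and let $\psi(x)=-bx$. The graph of $\partial\varphi_0$ is a staircase with $N$ horizontal steps, at heights $0<v_1<\dots<v_N<2$. The equation is $\lambda\dot x+\dot v=b-v$.

The solution starting at $(0,0)$ climbs the staircase and reaches $(1,v_N)$ before the time $(c_1+2)/(b-2)<T$. Prescribe $\lambda$ along this solution as a Lipschitz function of $x+v$, equal to $c_0$ near the beginning of each horizontal step and to $c_1$ near its end. This defines a Lipschitz function of time, which we now keep fixed.

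The solution starting at $(0,-\delta)$ reaches $(0,0)$ with delay $\log(1+\delta/b)$. The time spent on a vertical segment does not depend on $\lambda$, so the delay is preserved there. On a horizontal step, $\int dt/\lambda$ is the same for both solutions. For small $\delta$, the delay is therefore multiplied by $c_1/c_0$. When the second solution reaches $(1,v_N)$,
\[
\theta=\big(1+o(1)\big)\frac{b-v_N}{b}\,(c_1/c_0)^N\delta\qquad(\delta\to0).
\]
Since $(b-v_N)/b>1/2$, the required inequality holds for a small $\delta<1$, which we fix.

b) We now describe $\varphi_0$ by few inequalities. We use the sawtooth representation of the square \cite{Ya,BHH}, which is akin to the lifting of polygons in \cite{BN}. With $y_0=x$, let $\Phi(x,y)=x-\sum_{i=1}^j4^{-i}y_i$ on the polytope
\[
0\le y_i\le\min(2y_{i-1},\,2-2y_{i-1}),\qquad1\le i\le j,
\]
and $\Phi=+\infty$ elsewhere. For $x\in[0,1]$ let $S_j(x)$ be the maximum of $\sum4^{-i}y_i$ under these constraints. Then $S_0=0$ and
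\[
S_j(x)=\tfrac14\max\big\{y+S_{j-1}(y):\ 0\le y\le\min(2x,2-2x)\big\}.
\]
By induction, $S_j$ interpolates $x-x^2$ at the points $i2^{-j}$. Indeed, $y+S_{j-1}(y)$ interpolates the increasing function $2y-y^2$, so the maximum is attained at the right endpoint, where $(2y-y^2)/4=x-x^2$. Thus $\min_y\Phi(x,y)=\varphi_0(x)$.

c) Put $\Phi_\varepsilon(x,y)=\Phi(x,y/\varepsilon)$ and $\psi(x,y)=-bx$. On the domain of $\Phi_\varepsilon$ we have $y=O(\varepsilon)$. Hence, for $\mu\in[1/c_1,1/c_0]$ and bounded $(z_0,z')$, the first coordinate of $\mathrm{prox}_{\mu\Phi_\varepsilon}(z_0,z')$ minimizes $\mu\varphi_0+\frac12(\cdot-z_0)^2$ up to $O(\varepsilon)$. By strong convexity,
\[
\mathrm{prox}_{\mu\Phi_\varepsilon}(z_0,z')=\big(\mathrm{prox}_{\mu\varphi_0}(z_0),0\big)+O(\sqrt\varepsilon).
\]
For Lipschitz $\lambda$ and any $\varphi$, system \eqref{basic} reads, in the variable $z=\lambda x+v$,
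\[
\dot z=-z+(\lambda+\dot\lambda)\,\mathrm{prox}_{\varphi/\lambda}(z/\lambda)-\nabla\psi,
\]
where $\nabla\psi$ is constant. For $\varphi=\Phi_\varepsilon$ the right sides are uniformly Lipschitz in $z$. The solutions with $z(0)=(0,0)$ and $z(0)=(-\delta,0)$ thus converge uniformly, as $\varepsilon\to0$, to those of a), completed by zero coordinates. The strict inequality persists for small $\varepsilon$, and we take $\varphi=\Phi_\varepsilon$.
\end{proof}

\section{Regularization coefficients of unbounded variation}

We call a pair of potentials $(\varphi,\psi)$ \emph{unstable} if it has both of the following properties.

\smallskip
(U) For some $\lambda\in\Lambda$ which is H\"older continuous of every exponent less than one, \eqref{basic} has two distinct solutions with the same Cauchy data.

(E) There are $c,R>0$ and Lipschitz coefficients $\lambda\in\Lambda$ of arbitrarily large variation, each of which has two solutions with Cauchy data of norm at most $R$ and $\|\theta\|_\infty\ge e^{c\,\TV(\lambda)}\theta(0)>0$.
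\smallskip

\noindent The potentials in (E) are fixed. For them, the dependence of \eqref{known} on the variation is optimal up to the constant in the exponent.

Our examples have the form
\begin{equation}\label{half}
\varphi(x)=q(x)\ \text{ if }\inner ax\le0,\qquad\varphi(x)=+\infty\ \text{ otherwise},
\end{equation}
with $\|a\|=1$ and $q$ convex of class $C^3$. Then $v=\nabla q(x)+\nu a$, with $\nu\ge0$ and $\nu\inner ax=0$. We set $u=\nu+\inner ax$, so that $\nu=u^+$ and $\inner ax=-u^-$, where $u^\pm=\max(\pm u,0)$. The next lemma says that perturbations grow if $\lambda$ decreases while $u>0$ and increases while $u<0$.

\begin{lemma}\label{amplify}
Let $\varphi$ be as in \eqref{half}. Let $\lambda\in\Lambda$ be H\"older continuous of every exponent less than one and locally Lipschitz on $]0,T]$, and let $V(t)$ be its variation on $[t,T]$. Let $(x,v)$ be a solution of \eqref{basic}. Suppose that there are disjoint compact intervals $J_k\subset\,]0,T]$, decreasing to $0$, and positive numbers $\alpha_k\to0$, such that

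$i)$ $(-1)^ku\ge\alpha_k$ on $J_k$;

$ii)$ $\dot\lambda$ is bounded below outside the intervals of even index, and bounded above outside those of odd index;

$iii)$ $V(\max J_k)/\log(1/\alpha_k)\to+\infty$.

\noindent Then $(\varphi,\psi)$ is unstable.
\end{lemma}

\begin{proof}
Let $t_*>0$ be a small time, to be fixed in b). Take a large odd $j$ and $t_j\in J_j$ with $t_j<t_*$. For $0\le\sigma<\alpha_j$, let $(y,w)$ be the solution on $[t_j,T]$ with
\[
y(t_j)=x(t_j)+\sigma a,\qquad w(t_j)=\nabla q(y(t_j)).
\]
These data are admissible by $i)$, and the solution depends continuously on $\sigma$ by \eqref{known}. Denote by $\tilde\nu,\tilde u$ the quantities attached to it. We say that it \emph{follows} $(x,v)$ if $|\tilde u-u|<\alpha_k$ on $J_k\cap[t_j,t_*]$ for all $k$. By Proposition \ref{bounds}, the constants below are independent of $j$ and $\sigma$.

a) Put
\[
M=\int_0^1\nabla^2q\big(x+s(y-x)\big)\,ds,\qquad G=(\lambda I+M)^{-1},
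\]
\[
\xi=G\big(\lambda(y-x)+w-v\big)=y-x+(\tilde\nu-\nu)Ga,\qquad\zeta=\inner a\xi .
\]
By monotonicity, $\|\xi\|$ is comparable to $\theta$. The matrix $M$ is uniformly Lipschitz in time, so $\dot G=-\dot\lambda G^2+O(1)$. As in \cite{ARS,Ab}, the derivative of $\lambda(y-x)+w-v$ is $\dot\lambda(y-x)+O(\theta)$. Therefore
\[
\dot\xi=-\dot\lambda\,(\tilde\nu-\nu)\,G^2a+O(\|\xi\|).
\]
Suppose that $(y,w)$ follows $(x,v)$. On the even intervals both constraints are active, so $\tilde\nu-\nu=\zeta/\inner a{Ga}$, and $-\dot\lambda=\dot\lambda^-+O(1)$. On the odd intervals $\tilde\nu=\nu=0$ and $\dot\lambda^-=O(1)$. Elsewhere $\dot\lambda=O(1)$. Thus, a.e.\ on $[t_j,t_*]$,
\[
\dot\xi=\dot\lambda^-\zeta\,b+O(\|\xi\|),\qquad b=\frac{G^2a}{\inner a{Ga}} .
\]
There are constants $c>0$ and $\chi_0\ge1$ such that $\inner ab\ge2c$ and $\|b\|\le\chi_0\inner ab$.

b) Let $\sigma>0$. The ratio $\chi=\|\xi\|/\zeta$ equals $1$ at $t_j$. As long as $\zeta>0$,
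\[
\dot\chi\le\dot\lambda^-\big(\|b\|-\inner ab\chi\big)+C(\chi+\chi^2),\qquad\dot\zeta\ge(2c\dot\lambda^--C\chi)\zeta .
\]
The first term in the bound for $\dot\chi$ is nonpositive when $\chi\ge\chi_0$. Fix $t_*$ such that $C(2\chi_0+4\chi_0^2)t_*<\chi_0$. Then $\chi\le2\chi_0$ and $\zeta>0$ on all of $[t_j,t_*]$. Moreover, $2\int_t^{t_*}\dot\lambda^-\ge V(t)-V(t_*)-c_1$. Integrating the inequality for $\zeta$, we find that every solution which follows $(x,v)$ satisfies
\begin{equation}\label{growth}
\theta(t)\le C\,\theta(t_*)\,e^{-cV(t)},\qquad t_j\le t\le t_* .
\end{equation}

c) We have $|\tilde u-u|\le C\theta$. By $iii)$ and \eqref{growth} there is $\delta>0$, independent of $j$, with this property: if $(y,w)$ follows $(x,v)$ and $\theta(t_*)<\delta$, then $|\tilde u-u|\le\alpha_k/2$ on every $J_k\cap[t_j,t_*]$.

Let $\Sigma$ be the set of $\sigma$ for which $(y,w)$ follows $(x,v)$ and $\theta(t_*)<\delta$. It is open in $[0,\alpha_j[$ and contains $0$. It lies in $[0,\alpha_j/2]$, because $\sigma=\tilde u(t_j)-u(t_j)$. For $\sigma=\sup\Sigma$ the solution still follows $(x,v)$, by continuity, but $\sigma\notin\Sigma$. Hence $\theta(t_*)=\delta$, and \eqref{growth} gives
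\[
0<\theta(t_j)\le C\delta e^{-cV(t_j)},\qquad\text{where }V(t_j)\to+\infty .
\]

d) Shift the origin of time to $t_j$ and extend $\lambda$ by a constant. This proves (E), with $c/2$ in place of $c$. Next, the unshifted solutions found in c) are uniformly Lipschitz continuous. As $j\to\infty$, a subsequence converges locally uniformly on $]0,T]$, and its derivatives converge weakly. The limit solves \eqref{basic}, has the Cauchy data of $(x,v)$, and satisfies $\theta(t_*)=\delta$. This proves (U).
\end{proof}

Both applications use the same profile $W$. For $k\ge k_0$, with $k_0$ large, put
\[
s_k=\frac1{\log k},\qquad l_k=s_k-s_{k+1}\sim\frac1{k\log^2k},\qquad I_k=\Big[s_k-\frac{l_k}{10},\,s_k+\frac{l_k}{10}\Big].
\]
Take the polygonal line with vertices $(s_k,(-1)^kk^{-2})$. Its slopes have absolute values $\sim2\log^2k/k$. On each $I_k$, replace the corner by the parabola tangent to the two sides at the endpoints of $I_k$. We obtain a $C^1$ function $W$ on a right neighborhood of $0$, with $W(0)=W'(0)=0$, with $W''=0$ between the $I_k$, and with
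\begin{equation}\label{profile}
(-1)^kW\ge\tfrac12k^{-2}\ \text{ and }\ (-1)^kW''\le0\ \text{ on }I_k,\qquad
\sum_{k_0<i<k}\int_{I_i}|W''|\sim\tfrac43\log^3k .
\end{equation}
If $0\le s'<s$ and $s\in[s_{k+1},s_k]$, then for every $0<\beta<1$,
\[
|W'(s)-W'(s')|\le C\log^4k\,\min(s-s',l_k)\le C_\beta(s-s')^\beta .
\]
Thus $W'$ is H\"older continuous of every exponent less than one.

\begin{theorem}\label{dich}
Let $n\ge2$, and let $q:H\to\R$ be convex and of class $C^3$.

$i)$ Suppose that $q-\frac m2\|\cdot\|^2$ is affine for some $m\ge0$. Let $p$ be polyhedral and $\psi$ convex and real analytic, with $p+q+\psi$ bounded below. Then Theorem \ref{stab} holds for $\varphi=p+q$, with $d(\lambda+m,\eta+m)$ in \eqref{free}.

$ii)$ In every other case, there are a function $p$, linear on a closed half-space and infinite outside it, and a strongly convex quadratic function $\psi$, such that $(p+q,\psi)$ is unstable.
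\end{theorem}

\begin{proof}
$i)$ Include the affine term in $p$. The pair $(x,v-mx)$ solves \eqref{basic} with potentials $p$ and $\psi+\frac m2\|\cdot\|^2$ and coefficient $\lambda+m$, and conversely. Theorem \ref{stab} applies.

$ii)$ If $\nabla^2q(x)=m(x)I$ for all $x$, then $\partial_im=\partial_j(\partial_i\partial_jq)=0$ for $j\ne i$, and we are in case $i)$. After a translation, we may thus assume that some unit vector $a$ is not an eigenvector of $\nabla^2q(0)$. Fix $\lambda_*\in\,]c_0,c_1[$ and put
\[
G(\lambda,x)=(\lambda I+\nabla^2q(x))^{-1},\qquad G_*=G(\lambda_*,0).
\]
The vectors $G_*a$ and $G_*^2a$ are linearly independent. After adding a linear function to $q$, which will be part of $p$, we may assume that
\begin{equation}\label{tangent}
\inner{G_*a}{\nabla q(0)}=0,\qquad\inner{G_*^2a}{\nabla q(0)}>0 .
\end{equation}
Define $\varphi$ by \eqref{half} and take $\psi=\frac12\|\cdot\|^2$. Apart from the standing assumptions, we only use $\nabla\psi(0)=0$.

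Put $g(x,\nu)=\nabla q(x)+\nu a+\nabla\psi(x)$. We have $\partial_\lambda G=-G^2$. By \eqref{tangent} and the implicit function theorem, the equation
\[
-\inner a{G(\lambda,x)g(x,\nu)}=h
\]
has a $C^1$ solution $\lambda=\ell(h,x,\nu)$ near the origin, with $\ell(0,0,0)=\lambda_*$ and $\partial_h\ell(0,0,0)>0$.

We construct the coefficient and a trajectory together, as functions of the variable $s$ of the profile. Set $\nu=W^+$ and $\lambda=\ell(W',x,\nu)$, and solve
\[
t'=\begin{cases}\inner a{Ga}&\text{if }W>0,\\1&\text{if }W\le0,\end{cases}
\qquad x'=-G\,(t'g+\nu'a),\qquad t(0)=0,\quad x(0)=0 .
\]
The right sides are bounded, measurable in $s$ and Lipschitz in $x$ near $0$. So there is a solution on a short interval $[0,\bar s]$, on which $\lambda\in[c_0,c_1]$, $t\le T$, $\partial_h\ell$ stays between positive constants, and $s\mapsto t$ is bi-Lipschitz. By the choice of $\ell$,
\[
\inner a{x'}=t'W'-\nu'\inner a{Ga}.
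\]
This equals $0$ where $W>0$, and $W'$ where $W<0$. Hence $\inner ax=-W^-$. It follows that $v=\nabla q(x)+\nu a$ belongs to $\partial\varphi(x)$, and that $u=W$. In the variable $t$ the equation for $x$ reads $(\lambda I+\nabla^2q(x))\dot x+\dot\nu a+g=0$, which is \eqref{basic}. Extend $\lambda$ by a constant up to time $T$, and continue the solution by \cite{AAS}.

The coefficient has the H\"older regularity of $W'$, and
\[
\frac{d\lambda}{ds}=\partial_h\ell\;W''+O(1).
\]
By \eqref{profile}, Lemma \ref{amplify} applies with $J_k=t(I_k)$ and $\alpha_k=\frac12k^{-2}$, because $V(\max J_k)$ is of order $\log^3k$.
\end{proof}

\begin{remark}
Let $q$ be the objective of $(\mathcal P)$, and take $a=(0,1)$, $\lambda_*=1$ and $\psi=0$. Then $G_*\nabla q(0)=(-1,0)$, and the two quantities in \eqref{tangent} are $0$ and $1/8$. So the fully implicit dynamic of \cite{AS,ARS} is unstable for $(\mathcal P)$. The split dynamic for the same problem is covered by Theorem \ref{stab}.
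\end{remark}

\begin{theorem}\label{smooth}
Let $\varphi$ be the indicator function of $\{x\in\R^2:x_2\le0\}$. There is a strongly convex $\psi\in C^\infty(\R^2)$, with Lipschitz gradient, such that $(\varphi,\psi)$ is unstable.
\end{theorem}

\begin{proof}
Fix $\vartheta\in C_c^\infty(\R)$ with $\vartheta(r)=r$ for $|r|\le1$. We look for $\psi$ in the form
\[
\psi(x)=\tfrac12(x_1-1)^2+\tfrac12x_2^2-h(x_1)\vartheta(x_2).
\]
It has the stated regularity and convexity if $h$ is smooth and small in the $C^2$ norm. Use $s=x_1$ as the variable along the trajectory, and prescribe $\lambda=\lambda_*+W'(s)$, with $\lambda_*\in\,]c_0,c_1[$. With $x_2=-u^-$, $\nu=u^+$ and $|u|\le1$, system \eqref{basic} becomes
\begin{equation}\label{scalar}
t'=\frac{\lambda}{1-s+h'x_2},\qquad x_2'+\frac{\nu'}{\lambda}=\frac{h-u}{1-s+h'x_2}.
\end{equation}

Put $\beta_k=e^{-\log^2k}$. On $I_k$ take $h=0$, and solve \eqref{scalar} with $u=(-1)^k\beta_k$ at the left endpoint. There $u'=O(|u|)$ and $|u|$ decreases, so $\beta_k/2\le(-1)^ku\le\beta_k$ on $I_k$ for large $k$.

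On the gap between $I_{k+1}$ and $I_k$, the coefficient $\lambda$ is constant, and \eqref{scalar} is a Lipschitz equation for $x_2+\nu/\lambda$. Take there $h=(-1)^k\gamma_k\omega_k$. Here $\omega_k\ge0$ is a fixed smooth bump, rescaled to have support inside the gap and integral one, so that $\|\omega_k^{(i)}\|_\infty\le C_ik^{2i+2}$. Start from the value reached at the end of $I_{k+1}$. Uniformly for $0\le\gamma_k\le3\kappa\beta_k$, we have $u=O(\beta_k)$ on the gap, and the denominator in \eqref{scalar} is $1+o(1)$. The increment of $(-1)^k(x_2+\nu/\lambda)$ across the gap is therefore $\gamma_k+o(\beta_k)$. The increment needed to join the solution on $I_k$ lies between $\beta_k/\kappa$ and $2\kappa\beta_k$. The intermediate value theorem provides a suitable $\gamma_k$.

Do this for all $k\ge k_1$, and put $h=0$ outside these gaps. Since $\beta_k$ decays faster than any power of $1/k$, the function $h$ is smooth, and its $C^2$ norm is small for large $k_1$. The function $u$ is Lipschitz and tends to $0$ at $s=0$. The map $s\mapsto t$, with $t(0)=0$, is bi-Lipschitz. For large $k_1$ we thus have a solution of \eqref{basic} on a short interval, with $\lambda\in[c_0,c_1]$, and we extend it as before. Lemma \ref{amplify} applies with $J_k=t(I_k)$ and $\alpha_k=\beta_k/2$, since $\log^2k=o(\log^3k)$.
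\end{proof}

\section{Perspective}

The following questions remain open.
\begin{enumerate}
\item The constant in \eqref{free} comes from compactness and Noetherianity, and we have no upper bound to match Theorem \ref{lp}. For linear programs with normalized data, is it at most doubly exponential in the number of variables and inequalities?
\item Lemma \ref{clocks} holds for every closed convex cone. For which nonpolyhedral cones does uniqueness hold with a linear objective and every measurable coefficient?
\item Does \eqref{free} have an analogue, uniform in the time step, for the forward-backward discretizations of \cite{AA} with a variable coefficient?
\end{enumerate}

\end{document}
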